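# Aggregation Rules Induced by Farsighted Agents in KL-Regularised Preference Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that repeatedly fine-tune against the geometric mean of their neighbours' policies aggregate their preferences with weights $\pi_v/\beta_v$, influence over temperature, provided each looks only one round ahead. We ask which rule results when each maximises the discounted sum of the same per-round objective. This dynamic game has a strict Nash equilibrium, the only one with moderate training rewards, once the temperatures exceed a constant times $H^2$, where $H$ bounds the planning horizon and the mixing time. The constant does not depend on the number of agents or responses, and the exponent is optimal. The rule depends on the challenger against which quality is measured. With a fixed challenger, every agent exaggerates its reward, and for patient agents the leading-order weights are proportional to $\pi_v^2/\beta_v$. An exact criterion for which responses attract shows that the network also becomes loss-averse, so that its choice can depend on where it starts. With a challenger aggregated over the same graph as the reference, foresight cancels to leading order and the weights remain $\pi_v/\beta_v$. On almost every network, no other challenger graph cancels it at every discount factor.

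**Keywords:** AI alignment, preference aggregation, dynamic games, strategic manipulation, maximal lotteries, social learning

## 1 Introduction

Suppose that $n$ agents each fine-tune a model towards their own preferences, and that in every round each is penalised for departing from an average of the models it observes. Vojnović (2026) showed that such a network carries out a vote. Agent $v$ counts in proportion to $\pi_v/\beta_v$, where $\pi$ is the stationary distribution of the attention weights and $\beta_v$ is the coefficient of its KL penalty. If quality is measured against a fixed challenger, the network maximises the weighted sum of rewards. If it is measured against the neighbours' current policies, the network approximates a maximal lottery on average. The weights are the same in both cases.

In that analysis each agent optimises the current round. But the policy it publishes today enters its neighbours' references tomorrow. Some rounds later, part of it has returned to the agent's own reference, where it can be kept without penalty. An agent that understands this has a reason to train on something other than its true reward. We ask what it will train on, and what becomes of the vote when every agent reasons in this way.

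### 1.1 The game

We keep the graph, the preferences and the per-round objective

$$
\text{expected quality}\;-\;\beta_v\,\mathrm{KL}(\text{new policy}\,\|\,\text{reference}).
$$

Agent $v$ now maximises the sum of this objective over all rounds, discounted by $\delta_v\in(0,1)$. It may train on any reward in any round, but it evaluates the result by its true preferences. We add no payments and no cost of lying, and no agent cares about persuading the others for its own sake.

### 1.2 The rules on one small instance

Take a hub and 80 other agents with a common temperature. Everyone gives attention $0.2$ to the hub and $0.01$ to each of the others. There are two responses. The hub prefers $y_0$, and the others prefer $y_1$ by the same margin.

With two responses, the difference in quality does not depend on the challenger. Myopic agents therefore follow the same trajectory under both challengers. Farsighted agents do not. With discount factor $0.99$ and a high enough temperature, our results give the following.

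| Agents | Challenger | Hub's share of the weight | Limit |
|---|---|---|---|
| myopic | fixed or aggregated | 20% | $y_1$ |
| farsighted | fixed | 72% | $y_0$ |
| farsighted | aggregated | 20% | $y_1$ |

A fifth of any change the hub makes stays in its reference for good, against a hundredth for anyone else. With a fixed challenger the hub accordingly multiplies its reward by about $20.8$, and the others multiply theirs by about $1.99$. With an aggregated challenger the same change also returns in the standard that the agent must beat, and the incentive disappears.

### 1.3 Summary of results

- *Equilibrium* (Section 3). Above a temperature threshold of order $H^2$ there is exactly one equilibrium with moderate training rewards. It is strict against all deviations, however large. To leading order, each agent trains on its true quality signal times an explicit multiplier (Theorem 3.1). The order of the threshold is optimal (Proposition 3.2). The same multipliers arise in every moderate equilibrium in which agents react mildly to one another (Proposition 3.3).

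- *Fixed challenger* (Section 4). The weight of agent $v$ is $\pi_v[(I-\delta_vA)^{-1}]_{vv}/\beta_v$, where $A$ is the attention matrix. It becomes proportional to $\pi_v^2/\beta_v$ as a common discount factor tends to one (Theorem 4.1). Exactly, whether a response attracts is decided by a sum of strictly concave functions of the agents' gains and losses. On an open set of rewards several responses attract (Theorem 4.3).

- *Aggregated challenger* (Section 5). If the two roles use the same graph, every multiplier equals one. The time average is then an approximate maximal lottery with the myopic weights, whatever the discount factors (Theorem 5.1). Generically, no other challenger graph keeps the multipliers equal to one (Proposition 5.2).

### 1.4 Relation to prior work

Vojnović (2026) notes that an agent can enlarge its cardinal weight by rescaling its reward. That paper does not ask whether an agent would want to, given the penalty it then pays. Squared influence is known to arise from costly misreporting of opinions, most directly in the work of Ebrahimi and Franceschetti (2026). Here it is the patient limit of a nonlinear game on distributions, whose costs are those of the training objective itself. Section 6 gives the comparison in more detail.

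### 1.5 Organisation

Section 2 defines the game and Section 3 solves it. Sections 4 and 5 derive the rules for the two challengers. Section 6 discusses related work, and Section 7 lists what remains open. The proofs are in Appendix A.

## 2 The Model

### 2.1 Agents, attention and signals

Let $\mathcal Y$ be a finite set of responses. Let $A=(a_{vu})$ be a primitive row-stochastic $n\times n$ matrix, with stationary distribution $\pi$. Agent $v$ has a temperature $\beta_v>0$ and, at round $t$, a belief $q_{v,t}\in\Delta(\mathcal Y)$. We write $\beta=\min_v\beta_v$. All agents start from one base model $q_0$ of full support.

The *reference* of agent $v$, its *aggregated challenger* and the *collective policy* are

$$
\bar q_{v,t}\propto\prod_u q_{u,t}^{a_{vu}},\qquad
\check q_{v,t}=\sum_u w_{vu}q_{u,t},\qquad
p_t\propto\prod_u q_{u,t}^{\pi_u}.
$$

Here $W=(w_{vu})$ is any row-stochastic matrix. The *quality signal* of agent $v$ is $R_v(\check q_{v,t})\in[0,1]^{\mathcal Y}$, where $R_v(q)=r_v+S_vq$. There are two cases.

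- *Fixed challenger.* Here $S_v=0$, and $r_v\in[0,1]^{\mathcal Y}$ is any reward, such as the probability of beating a fixed baseline.
- *Aggregated challenger.* Here $r_v\equiv\frac12$ and $S_v=P_v-\frac12$. The preference kernel $P_v$ has entries in $[0,1]$ and satisfies $P_v(y,y')+P_v(y',y)=1$, so $S_v$ is skew-symmetric.

The first is case (I) of Vojnović (2026), and the second with $W=A$ is case (III). These are the two cases in which that paper finds a collective rule.

### 2.2 Plans and equilibrium

In round $t$ agent $v$ chooses a *tilt* $g_{v,t}\in\mathbb R^{\mathcal Y}$ and publishes

$$
q_{v,t+1}\propto\bar q_{v,t}\,e^{g_{v,t}}. \tag{1}
$$

This is the exact KL-regularised step for the training reward $\beta_vg_{v,t}$. Tilts that differ by a constant are identified. Their size is measured by $\operatorname{osc}=\max-\min$. A myopic agent chooses $g_{v,t}=R_v(\check q_{v,t})/\beta_v$.

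**Definition 2.1 (Equilibrium).** A *plan* of agent $v$ is any sequence $(g_{v,t})_{t\ge0}$. Its payoff under a profile $g$ of plans is

$$
U_v(g)=\sum_{t\ge0}\delta_v^t\Bigl[\langle q_{v,t+1},R_v(\check q_{v,t})\rangle-\beta_v\,\mathrm{KL}(q_{v,t+1}\|\bar q_{v,t})\Bigr]\in[-\infty,\infty). \tag{2}
$$

A profile is an *equilibrium* if no agent gains by changing its plan. It is *strict* if every change loses.

This is open-loop Nash equilibrium (Başar and Olsder, 1999). A plan fixes training rewards and not beliefs, so a deviation still reaches the other agents through their references. The bracket in (2) is the one-round payoff of Vojnović (2026, Section 2.3). The pairwise penalty in Section 2.4 of that paper gives the same myopic step but a different dynamic game, which we do not treat.

### 2.3 The horizon and the multipliers

For a stochastic matrix $M$ let $\tau_1(M)=\frac12\max_{u,v}\|M_{u\cdot}-M_{v\cdot}\|_1$. The *horizon* is

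$$
H=\max\Bigl\{\max_v\frac1{1-\delta_v},\ \sum_{k\ge0}\tau_1(A^k)\Bigr\}.
$$

The series converges because $A$ is primitive (Seneta, 2006).

Throughout, $c\le\frac18$ is a sufficiently small positive absolute constant, and $\theta=c/H$. The letter $C$ denotes absolute constants that do not depend on $c$. A profile is *moderate* if

$$
\|g\|:=\sup_{v,t}\operatorname{osc}(g_{v,t})\le\theta .
$$

This allows training rewards of range $\theta\beta_v$, which grows without bound with the temperature.

**Definition 2.2 (Multiplier and weight).** Let $G_v=[(I-\delta_vA)^{-1}]_{vv}$. The *multiplier* and the *weight* of agent $v$ are

$$
m_v=\begin{cases}G_v&\text{(fixed challenger)},\\[2pt]
\bigl[(I-\delta_vW)(I-\delta_vA)^{-1}\bigr]_{vv}&\text{(aggregated challenger)},\end{cases}
\qquad \omega_v=\frac{\pi_vm_v}{\beta_v}. \tag{3}
$$

Thus $G_v$ is the expected discounted number of visits to $v$ by the walk that starts at $v$ and follows attention. All multipliers tend to one as $\delta_v\to0$.

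## 3 Equilibrium of the Dynamic Game

### 3.1 Existence, uniqueness and form

**Theorem 3.1 (Equilibrium).** *Assume that $\beta\ge H^2/c^2$. For either challenger and every $q_0$, the game has exactly one moderate equilibrium $g$. It is strict against all plans, moderate or not. It satisfies $\|g\|\le CH/\beta$ and, for every $v$ and $t$,*

$$
\operatorname{osc}\Bigl(g_{v,t}-\frac{m_v}{\beta_v}R_v(p_t)\Bigr)\le\frac{CH^3}{\beta^2}. \tag{4}
$$

The multiplier has a simple source. A tilt made now is present in the agent's belief $k$ rounds later with coefficient $(A^k)_{vv}$. It is present in the reference with the same coefficient, so to leading order it is paid for only once. Summing the discounted benefits gives $G_v$. An aggregated challenger contains the tilt with coefficient $(WA^{k-1})_{vv}$, and by skew-symmetry this counts against the agent.

The bound (4) is uniform over rounds and over responses, including responses of vanishing probability. This is why it determines the long-run outcome.

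The main difficulty is global optimality. The payoff is not concave in the tilts. An agent can also all but eliminate a response at bounded cost, since the KL divergence stays finite as a probability goes to zero. First-order conditions say nothing about such deviations. The proof controls them by linearising in the probability mass that a deviation moves, instead of in its tilts (Lemma A.3).

### 3.2 The threshold

**Proposition 3.2 (The order $H^2$ is necessary).** *Take two agents with $a_{vu}=\frac12$, a common temperature $\beta\ge1$ and a common discount factor $\delta$, so that $H=1/(1-\delta)$. Take two responses, a uniform $q_0$, and a fixed challenger with $r_1=(1,0)$ and $r_2=(0,1)$.*

*(a) If $\beta\le H^2/1152$, there is no moderate equilibrium.*

*(b) If $\beta\le H/4$, there is no equilibrium at all.*

In these regimes each agent can afford to carry the network to its own favourite against the other's plan. They cannot both succeed.

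### 3.3 Agents that react

A *reactive strategy* chooses $g_{v,t}$ as a function of the beliefs published up to time $t$. It has *sensitivity* $\sigma$ if its tilts at any two histories differ in oscillation by at most $\sigma\max_{u,\,s\le t}\|q_{u,s}-q'_{u,s}\|_1$. For example, running the myopic update with a false kernel and a false temperature $\beta'$ has sensitivity $1/\beta'$.

**Proposition 3.3 (Reactive equilibria).** *Assume that $\beta\ge H^2/c^2$. Let the agents use reactive strategies of sensitivity $\sigma\le\theta$, whose realised tilts form a moderate profile $g$. If no agent gains by switching to a plan, then $\|g\|\le CH/\beta$, and (4) holds with right-hand side $C(H^3/\beta^2+H^2\sigma/\beta)$.*

The proposition applies to every subgame-perfect equilibrium that satisfies these bounds. It does not assert that one exists.

In Sections 4 and 5 we assume $\beta\ge H^2/c^2$, and the beliefs are those of the equilibrium of Theorem 3.1.

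## 4 Squared Influence: Aggregated Reference, Fixed Challenger

### 4.1 The weights of the cardinal rule

**Theorem 4.1 (Cardinal rule).** *Let the challenger be fixed, and put $\bar r=\sum_v\omega_vr_v$, where $\omega_v=\pi_vG_v/\beta_v$. For all $v,t,y,y'$,*

$$
\Bigl|\log\frac{q_{v,t}(y)}{q_{v,t}(y')}-\log\frac{q_0(y)}{q_0(y')}-t\bigl(\bar r(y)-\bar r(y')\bigr)\Bigr|\le C\Bigl(\frac{tH^3}{\beta^2}+\frac{H^2}{\beta}\Bigr).
$$

*Hence, if $y^*$ maximises $\bar r$ by a margin greater than $CH^3/\beta^2$, every belief concentrates on $y^*$ geometrically, from every $q_0$. Moreover $(1-\delta_v)G_v\to\pi_v$ as $\delta_v\to1$.*

Fix the graph, the rewards and the ratios of the temperatures. Let a common discount factor tend to one while $\beta/H^2\to\infty$. Margins in $\bar r$ are then of order $H/\beta$ and dominate the error. The network therefore selects the maximiser of

$$
\sum_v\frac{\pi_v^2}{\beta_v}\,r_v(y),
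$$

whenever that maximiser is unique. One factor $\pi_v$ measures how far an agent's effort moves the network. The other measures how much effort this makes worthwhile.

**Example 4.2 (Vanishing influence and almost all the weight).** Let $a_{vu}=\pi_u$, so that $G_v=1+\pi_v\delta/(1-\delta)$. This gives the numbers of Section 1.2. Now take a common temperature, $\delta=1-1/n$ and $\pi_1=n^{-1/3}$, with the remaining attention divided equally. Then $\beta\omega_1\ge(n-1)n^{-2/3}$, whereas $\beta\sum_{v>1}\omega_v\le2$. Every agent's influence tends to zero, which is the condition for a wise crowd in Golub and Jackson (2010). Yet the first agent's share of the weight tends to one.

### 4.2 Which responses attract

The error term in Theorem 4.1 reflects a real change in the rule, which can be described exactly. Put $F_v=1-1/G_v\in(0,\delta_v]$. Let $\Psi_v$ be the inverse of

$$
z\mapsto z-F_v(1-e^{-z}),\qquad z>\log F_v .
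$$

It is increasing and strictly concave, with $\Psi_v(0)=0$ and $\Psi_v'(0)=G_v$. The proof below shows that its domain contains $[-1/\beta,1/\beta]$. Define

$$
\Lambda(y,y^*)=\sum_v\pi_v\,\Psi_v\Bigl(\frac{r_v(y)-r_v(y^*)}{\beta_v}\Bigr).
$$

Say that $y^*$ *attracts* if all beliefs concentrate on it whenever $q_0(y^*)$ is close enough to one.

**Theorem 4.3 (Exact criterion).** *Let the challenger be fixed.*

*(a) If $\Lambda(y,y^*)<0$ for every $y\ne y^*$, then $y^*$ attracts.*

*(b) If $\Lambda(y,y^*)>0$ for some $y$, then there is no $q_0$ from which the beliefs concentrate on $y^*$.*

*(c) We have $\Lambda(y,y^*)\le\bar r(y)-\bar r(y^*)$, strictly unless every agent is indifferent between $y$ and $y^*$. A unique maximiser of $\bar r$ therefore attracts, however small its margin. If $n\ge2$, there is a non-empty open set of rewards for which every response attracts.*

Each agent's quality is linear in its belief, yet the network is loss-averse. When it compares an alternative with the response it currently holds, an agent's loss counts for more than an equal gain of that agent. For myopic agents, the base model affects the limit only at exact ties. For farsighted agents it does so on an open set.

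Expanding at zero gives

$$
\Psi_v(d)=G_vd-\tfrac12G_v^2(G_v-1)d^2+O(d^3).
$$

On the graph of Proposition 3.2 we have $G_v=(H+1)/2$. The margin $H^3/\beta^2$ in Theorem 4.1 is therefore of the right order.

## 5 Foresight Cancels: Aggregated Reference and Challenger

### 5.1 The weights of the ordinal rule

A distribution $p$ is an *$\varepsilon$-maximal lottery* of a kernel $P$ if $\langle p,Pq\rangle\ge\frac12-\varepsilon$ for all $q\in\Delta(\mathcal Y)$. The weights $\omega_v$ below are positive, by Proposition 5.2(a).

**Theorem 5.1 (Ordinal rule).** *Let the challenger be aggregated. Put $\eta=\sum_v\omega_v$ and $\bar P=\eta^{-1}\sum_v\omega_vP_v$. Then $\frac1T\sum_{t<T}p_t$ is an $\varepsilon_T$-maximal lottery of $\bar P$, where*

$$
\varepsilon_T=\frac{\log(1/\min_yq_0(y))}{\eta T}+\frac{CH^3}{\eta\beta^2}.
$$

*If $W=A$, then $m_v=1$ and $\omega_v=\pi_v/\beta_v$ for all discount factors.*

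The second term vanishes as the temperatures grow by a common factor. For $W=A$, the kernel $\bar P$ is the one that myopic agents implement (Vojnović, 2026, Theorem 5.5). Although an agent may train on any reward at any scale, by (4) it chooses its true signal at its true temperature, to leading order. In particular, patience buys no weight. With a fixed challenger, by contrast, the weight is asymptotically proportional to $1/(1-\delta_v)$.

### 5.2 Other challenger graphs

Consider a walk from $v$ whose first step follows $W$ and whose later steps follow $A$. Let $T_v^W\ge1$ be the time of its first return to $v$.

**Proposition 5.2 (Matching the graphs is necessary).** *Let the challenger be aggregated.*

*(a) The multiplier satisfies*

$$
m_v=\frac{1-\mathbb E\,\delta_v^{T_v^W}}{1-\mathbb E\,\delta_v^{T_v^A}}>0,\qquad \lim_{\delta_v\to1}m_v=\pi_v\,\mathbb E\,T_v^W .
$$

*(b) For Lebesgue-almost every stochastic matrix $A$, the only $W$ with $m_v=1$ for all $v$ and all $\delta_v$ is $W=A$.*

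A patient agent thus exaggerates if its changes take longer, on average, to return in its challenger than in its reference. It understates if they return sooner. Under self-play, $W=I$, we get $m_v\to\pi_v$, and the weights $\pi_v^2/\beta_v$ reappear in an ordinal rule. Ordinality alone therefore does not protect the myopic weights.

## 6 Related Work

**Preference dynamics on networks.** The model, the collective policy and the two myopic rules are due to Vojnović (2026). The aggregated challenger extends Nash learning from human feedback (Munos et al., 2024). For myopic agents the weights come from the reference graph and the temperatures alone. Formula (3) shows that for farsighted agents they also depend on the challenger. Given (4), the proof of Theorem 5.1 is the regret argument of Freund and Schapire (1999), applied to the collective policy as in Vojnović (2026).

**Strategic opinion formation.** Buechel, Hellmann and Klößner (2015) study DeGroot learning with misrepresented opinions. Niazi, Özgüler and Yıldız (2017) obtain opinion trajectories as the equilibrium of a quadratic differential game. The closest result is Theorem 4.1 of Ebrahimi and Franceschetti (2026). There, costly misreporting replaces the centrality $\pi_i$ by a weight proportional to $\pi_i+K_i$, where $K_i$ sums squared leverages divided by costs. Our weight on the graph of Example 4.2 has that form, and the principle that quadratic costs make effort proportional to marginal value also underlies quadratic voting (Lalley and Weyl, 2018). To our knowledge, the new parts here are the equilibrium of the non-concave KL game with its threshold, the multipliers (3), their cancellation under an aggregated challenger, and the criterion of Theorem 4.3.

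**Incentives in alignment.** Sun et al. (2024) show that regularised welfare-maximising fine-tuning invites misreported rewards, and restore truthfulness with payments. Kleine Buening et al. (2025) obtain approximate truthfulness by modifying the learning rule. Both concern a central trainer. Theorem 5.1 gives truthfulness to leading order in a decentralised protocol without payments. It relies on each agent bearing its own KL penalty and valuing its win rate against its neighbours.

## 7 Conclusion

Myopic agents have the same weights under a fixed and an aggregated challenger, and foresight separates the two cases. A fixed challenger rewards an agent for moving its own future reference. This squares the influence of patient agents and favours the response already in place. A challenger drawn from the same neighbours as the reference removes that reward to leading order.

Three questions remain open. We have not excluded further equilibria with large tilts above the threshold. We have not shown that a subgame-perfect equilibrium of small sensitivity exists. Finally, Proposition 3.2 suggests that randomised plans are needed at low temperatures, and we do not know which lottery they would implement.

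## Appendix A. Notation and Proofs

### A.1 Notation and basic estimates

Products, quotients and functions of vectors on $\mathcal Y$ are taken pointwise. We write

$$
[h]_\mu=h-\mathbb E_\mu h,\qquad \psi(z)=z-1+e^{-z},\qquad L_k=2e^{k/(8H)} .
$$

For $|z|\le1$ we have $0\le\psi(z)\le z^2$ and $|\psi'(z)|\le2|z|$. The hypothesis on the temperatures reads $1/\beta\le\theta^2$, and $H\theta=c$. Since $\delta_v\le e^{-1/H}$,

$$
\sum_{k\ge0}\delta_v^{k/2}L_k^2\,(k+H)^j\le CH^{j+1},\qquad j=0,1. \tag{5}
$$

The derivative at $a=0$ of the distribution proportional to $\mu e^{ah}$ is $\mu[h]_\mu$, and $\langle\mu[h]_\mu,h'\rangle=\langle\mu[h']_\mu,h\rangle$. If $\mu'\propto\mu e^h$, then both $\|\log(\mu'/\mu)\|_\infty$ and $\|\mu'-\mu\|_1$ are at most $\operatorname{osc}(h)$. We also use the standard inequalities (Tsybakov, 2009, Section 2.4)

$$
\sum_y\bigl(\sqrt{\mu'(y)}-\sqrt{\mu(y)}\bigr)^2\le\mathrm{KL}(\mu'\|\mu),\qquad\|\mu'-\mu\|_1^2\le2\,\mathrm{KL}(\mu'\|\mu). \tag{6}
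$$

Let $f_{v,t}=\log q_{v,t}$. Modulo constants, (1) is $f_{t+1}=Af_t+g_t$.

**Lemma A.1 (Beliefs are comparable).** *For all $u,v,s,t$,*

$$
\operatorname{osc}(f_{u,s}-f_{v,t})\le(|s-t|+2H)\|g\|.
$$

*The same holds with $\log p_t$ in place of $f_{v,t}$. If $g$ is moderate, then $q_{u,s}\le L_kq_{v,t}$ whenever $|s-t|\le k+1$.*

*Proof.* We have $f_{v,t}=\log q_0+\sum_{k<t}(A^kg_{t-1-k})_v$. For two agents, the $k$th terms differ in oscillation by at most $2\tau_1(A^k)\|g\|$. This proves the case $s=t$. For $s>t$, the vector $f_{u,s}$ is an average of log-beliefs at time $t$ plus $s-t$ averages of tilts. The vector $\log p_t$ is also an average of log-beliefs at time $t$. Finally, $e^{(k+1+2H)\theta}\le L_k$. ∎

### A.2 Section 3: equilibrium

**The first-order condition.** Fix an agent $v$ and a moderate profile. Abbreviate

$$
\delta=\delta_v,\quad x_t=q_{v,t+1},\quad b_t=\bar q_{v,t},\quad \ell_t=\log(x_t/b_t),\quad R_t=R_v(\check q_{v,t}).
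$$

Then $\ell_t=g_{v,t}-\log\mathbb E_{b_t}e^{g_{v,t}}$ and $\|\ell_t\|_\infty\le\|g\|$. Put $\alpha_k=(A^k)_{vv}$ and, for $k\ge1$, $\alpha_k^u=w_{vu}(A^{k-1})_{uv}$. Both $\alpha_k$ and $\sum_u\alpha_k^u$ lie in $[0,1]$.

Adding $h$ to $g_{v,t}$ adds $h$ to $\log x_t$. For $k\ge1$ it adds $\alpha_kh$ to both $\log x_{t+k}$ and $\log b_{t+k}$, and it adds $(A^{k-1})_{uv}h$ to $f_{u,t+k}$.

Tilting $x$ alone in direction $h$ changes $\mathrm{KL}(x\|b)$ at rate $\langle x[\ell]_x,h\rangle$. Tilting $x$ and $b$ together changes it at rate

$$
\langle x[\ell]_x-x+b,\,h\rangle=\langle x[\psi(\ell)]_x,\,h\rangle, \tag{7}
$$

where we used $\mathbb E_xe^{-\ell}=1$. For bounded $h$ the derivatives of the round payoffs are uniformly bounded, so (2) can be differentiated term by term. Using the skew-symmetry of $S_v$, the derivative of $U_v$ with respect to $g_{v,t}$ in direction $h$ is

$$
\beta_v\delta^t\bigl\langle x_t\bigl(\Gamma_{v,t}(g)-[g_{v,t}]_{x_t}\bigr),\,h\bigr\rangle, \tag{8}
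$$

where

$$
\begin{aligned}
\Gamma_{v,t}(g)={}&\frac1{\beta_v}\sum_{k\ge0}\delta^k\alpha_k\frac{x_{t+k}}{x_t}[R_{t+k}]_{x_{t+k}}
-\frac1{\beta_v}\sum_{k\ge1}\delta^k\sum_u\alpha_k^u\frac{q_{u,t+k}}{x_t}[S_vx_{t+k}]_{q_{u,t+k}}\\
&-\sum_{k\ge1}\delta^k\alpha_k\frac{x_{t+k}}{x_t}[\psi(\ell_{t+k})]_{x_{t+k}} .
\end{aligned} \tag{9}
$$

Since $\mathbb E_{x_t}\Gamma_{v,t}(g)=0$, all the derivatives (8) vanish exactly when $g=\Gamma(g)$ modulo constants.

**Lemma A.2 (The map $\Gamma$).** *For moderate $g$,*

$$
\|\Gamma(g)\|\le CH\bigl(1/\beta+\|g\|^2\bigr), \tag{10}
$$

$$
\operatorname{osc}\Bigl(\Gamma_{v,t}(g)-\frac{m_v}{\beta_v}R_v(p_t)\Bigr)\le C\bigl(H^2\|g\|/\beta+H\|g\|^2\bigr). \tag{11}
$$

*Moreover, $\Gamma$ has exactly one moderate fixed point.*

*Proof.* *Step 1: size.* By Lemma A.1, the ratios in the $k$th terms of (9) are at most $L_k$. The first two brackets are at most $1$ in absolute value, and the third is at most $\|g\|^2$. Summing with (5) gives (10).

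*Step 2: leading term.* By Lemma A.1, each of these ratios is within $CL_k(k+H)\|g\|$ of one. Each belief in the $k$th terms is within $C(k+H)\|g\|$ of $p_t$ in $\ell_1$. Replacing the ratios by one and the beliefs by $p_t$ therefore changes the first two sums by at most $CH^2\|g\|/\beta$. They become

$$
\frac1{\beta_v}\Bigl(G_v[r_v+S_vp_t]_{p_t}-\delta\bigl[W(I-\delta A)^{-1}\bigr]_{vv}[S_vp_t]_{p_t}\Bigr).
$$

Either $S_v=0$ or $r_v$ is constant, and in both cases this equals $(m_v/\beta_v)[R_v(p_t)]_{p_t}$. The third sum is at most $CH\|g\|^2$. This proves (11).

*Step 3: contraction.* By (10), $\|\Gamma(g)\|\le Cc\,\theta\le\theta$. So $\Gamma$ preserves the set of moderate profiles. This set is complete under the metric

$$
\operatorname{dist}(g,g')=\sup_{v,t}e^{-t/(8H)}\operatorname{osc}(g_{v,t}-g'_{v,t}).
$$

Let $E_s=e^{s/(8H)}\operatorname{dist}(g,g')$. Up to time $s+1$, the log-beliefs under $g$ and $g'$ differ in oscillation by at most $\sum_{j\le s}E_j\le CHE_s$. With $s=t+k$, the ingredients of the $k$th terms of (9) therefore change as follows.

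- The ratios change by at most $CL_kHE_s$.
- The first two brackets change by at most $CHE_s$.
- The vector $\ell_s$ changes by at most $E_s+C\theta\|b_s-b'_s\|_1\le CE_s$. Hence the third bracket changes by at most $C(\theta+\theta^2H)E_s$.

Since $E_{t+k}\le L_kE_t$, summing with (5) gives

$$
\operatorname{dist}(\Gamma g,\Gamma g')\le CH\bigl(H/\beta+H\theta^2+\theta\bigr)\operatorname{dist}(g,g')\le Cc\operatorname{dist}(g,g').
$$

For small $c$, Banach's fixed-point theorem applies. ∎

**Large deviations from a plan.** Let $g$ be moderate, and let agent $v$ switch to an arbitrary plan. Primes denote the resulting quantities. Let $\tilde x_t\propto b'_te^{g_{v,t}}$ be the belief obtained by applying the original tilt to the new reference. Put

$$
\gamma_t=\log\frac{x'_t}{\tilde x_t},\qquad
\kappa_t=\mathrm{KL}(x'_t\|\tilde x_t),\qquad
\zeta_t=\frac{x'_t-\tilde x_t}{x_t},\qquad
X_t=\sum_{s\le t}L_{t-s}\sqrt{\kappa_s}.
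$$

Up to a constant, $\gamma_t=g'_{v,t}-g_{v,t}$. Each pair $(\mu,\mu')$ in the following table therefore satisfies $\mu'\propto\mu\exp(\sum_{s\le t}\chi_s\gamma_s)$, with the listed coefficients $\chi_s\in[0,1]$.

| $(\mu,\mu')$ | $\chi_s$ for $s<t$ | $\chi_t$ |
|---|---|---|
| $(x_t,x'_t)$ | $\alpha_{t-s}$ | $1$ |
| $(x_t,\tilde x_t)$ | $\alpha_{t-s}$ | $0$ |
| $(q_{u,t},q'_{u,t})$ | $(A^{t-1-s})_{uv}$ | $0$ |

**Lemma A.3 (Linearisation in the mass moved).** *For each of these pairs, with $\zeta=\sum_{s\le t}\chi_s\zeta_s$,*

$$
\|\mu'-\mu\|_1\le CX_t,\qquad\bigl\|\mu'-\mu-\mu[\zeta]_\mu\bigr\|_1\le CX_t^2 .
$$

*No bound on the deviating tilts is required.*

*Proof.* Lemma A.1 gives $\mu\le L_{t-s}x_s$ for $s\le t$. Hence, by (6),

$$
\sum_{s\le t}\mathbb E_\mu|\zeta_s|\le\sqrt2\,X_t. \tag{12}
$$

If $X_t>\frac12$, both claims follow from (12) and $\|\mu'-\mu\|_1\le2$. Assume from now on that $X_t\le\frac12$.

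*Step 1: a maximum principle.* Define $\xi_0=0$ and $\xi_{u,s+1}=(A\xi_s)_u+\mathbf 1_{\{u=v\}}\gamma_s$, so that $q'_{u,s}\propto q_{u,s}e^{\xi_{u,s}}$. Put

$$
\rho_s=e^{\xi_{v,s+1}},\qquad\tilde\rho_s=e^{(A\xi_s)_v},\qquad Z_s=\mathbb E_{x_s}\tilde\rho_s .
$$

Then $\tilde x_s=x_s\tilde\rho_s/Z_s$ and $x'_s=\tilde x_se^{\gamma_s}=x_s\rho_s/Z_s$. In particular $\rho_s-\tilde\rho_s=Z_s\zeta_s$.

Define functions on $\mathcal Y$ by $\Delta_s=|\sqrt{\rho_s}-\sqrt{\tilde\rho_s}|$ and $M_s=\sum_{j\le s}\Delta_j$, with $M_{-1}=0$. A geometric mean lies between the least and the greatest of its arguments. Induction on $s$ therefore gives, for every $u$ and at every response,

$$
\bigl|e^{(A\xi_s)_u/2}-1\bigr|\le M_{s-1},\qquad\bigl|e^{\xi_{u,s+1}/2}-1\bigr|\le M_s. \tag{13}
$$

*Step 2: the normalisers.* By (6), $\mathbb E_{x_j}\Delta_j^2\le Z_j\kappa_j$. Let $s\le t$, and suppose that $Z_j\le4$ for all $j<s$. Then (13) and the triangle inequality in $L^2(x_s)$ give

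$$
|\sqrt{Z_s}-1|\le\|M_{s-1}\|_{L^2(x_s)}\le\sum_{j<s}\sqrt{L_{s-j}Z_j\kappa_j}\le2X_t\le1 .
$$

By induction, $Z_s\le4$ and $|Z_s-1|\le6X_t$ for all $s\le t$. The same calculation gives $\|M_t\|_{L^2(\mu)}\le2X_t$.

*Step 3: a pointwise bound.* Let $\rho=\exp(\sum_s\chi_s\gamma_s)$, and write $M=M_t$. The function $\rho$ is one of $\rho_t$, $\tilde\rho_t$ and $e^{\xi_{u,t}}$. So (13) gives $|\sqrt\rho-1|\le M$ and $\sum_s|\rho_s-\tilde\rho_s|\le2(1+M)M$. We claim that

$$
\Bigl|\rho-1-\sum_s\chi_s(\rho_s-\tilde\rho_s)\Bigr|\le CM^2. \tag{14}
$$

Where $M\ge\frac12$, this follows from the two bounds just stated. Where $M<\frac12$, all of $\rho,\rho_s,\tilde\rho_s$ lie in $[\frac14,\frac94]$ and within $3M$ of one. The mean value theorem then gives

$$
|\gamma_s-(\rho_s-\tilde\rho_s)|\le CM|\rho_s-\tilde\rho_s|,
$$

and Taylor's theorem gives $|\rho-1-\log\rho|\le CM^2$. Summing proves (14).

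*Step 4: normalising.* By (12), (14) and Step 2, we can write $\rho=1+\zeta+\mathcal E$ with $\mathbb E_\mu|\mathcal E|\le CX_t^2$. Let $Z=\mathbb E_\mu\rho$, so that $|Z-1|\le CX_t$. Since $Z(\mu'-\mu)=\mu[\rho]_\mu$,

$$
\mu'-\mu-\mu[\zeta]_\mu=\mu[\mathcal E]_\mu+(1-Z)(\mu'-\mu).
$$

Using $\|\mu'-\mu\|_1\le2$ on the right gives the first claim. Substituting the first claim on the right gives the second. ∎

**Proof of Theorem 3.1.** By (8), every moderate equilibrium is a fixed point of $\Gamma$, so there is at most one. Let $g$ be the fixed point from Lemma A.2. By (10), $\|g\|\le CH/\beta+Cc\|g\|$, so $\|g\|\le CH/\beta$. Then (11) gives (4).

It remains to show that every deviation loses. Since $b'_t=\tilde x_te^{-\ell_t}/\mathbb E_{\tilde x_t}e^{-\ell_t}$,

$$
\mathrm{KL}(x'_t\|b'_t)=\kappa_t+\langle x'_t,\ell_t\rangle+\log(1+z_t),\qquad z_t=\langle\tilde x_t-x_t,\,e^{-\ell_t}-1\rangle .
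$$

Here $|z_t|\le2\theta\|\tilde x_t-x_t\|_1\le\frac12$. If $\sum_t\delta^t\kappa_t=\infty$, the deviation has payoff $-\infty$. Assume therefore that the sum is finite.

From $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the penalty changes by

$$
\mathrm{KL}(x'_t\|b'_t)-\mathrm{KL}(x_t\|b_t)\ge\kappa_t+\langle x'_t-\tilde x_t,\ell_t\rangle+\langle\tilde x_t-x_t,\psi(\ell_t)\rangle-4\theta^2\|\tilde x_t-x_t\|_1^2 .
$$

The second term on the right equals $\langle x_t[g_{v,t}]_{x_t},\zeta_t\rangle$. The expected quality changes by exactly

$$
\langle x'_t-x_t,R_t\rangle-\sum_uw_{vu}\langle q'_{u,t}-q_{u,t},S_vx_t\rangle+\langle x'_t-x_t,S_v(\check q'_{v,t}-\check q_{v,t})\rangle .
$$

Apply Lemma A.3 to the differences $x'_t-x_t$, $\tilde x_t-x_t$ and $q'_{u,t}-q_{u,t}$. In the round-$t$ payoff divided by $\beta_v$, the remainders and quadratic terms total at most $C(1/\beta+\theta^2)X_t^2\le C\theta^2X_t^2$. By Young's convolution inequality and (5),

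$$
\sum_t\delta^tX_t^2\le\Bigl(\sum_k\delta^{k/2}L_k\Bigr)^2\sum_t\delta^t\kappa_t\le CH^2\sum_t\delta^t\kappa_t .
$$

By (12), the terms linear in the $\zeta_s$ are then absolutely summable. Collecting those that contain a given $\zeta_s$ reproduces (8), divided by $\beta_v$, at round $s$ in direction $\zeta_s$. This is zero because $g=\Gamma(g)$. Hence

$$
\frac{U_v(g')-U_v(g)}{\beta_v}\le-(1-Cc^2)\sum_t\delta^t\kappa_t\le-\frac12\sum_t\delta^t\kappa_t .
$$

The right-hand side is negative unless every $\gamma_t$ vanishes, that is, unless the plan is unchanged. ∎

**Proof of Proposition 3.2.** The agents have the same reference $b_t$. By the Gibbs variational formula and Hoeffding's lemma, agent $v$'s round payoff is at most

$$
\beta\log\mathbb E_{b_t}e^{r_v/\beta}\le\mathbb E_{b_t}r_v+\frac1{8\beta}.
$$

Since $r_1+r_2\equiv1$, every profile has $U_1+U_2\le\frac54H$. It suffices to show that each agent can obtain $\frac34H$ against the other's plan. By symmetry, consider agent 1, and measure tilts by their effect on the log-odds of its favourite.

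(a) Put $a=16/H$, which is below one under the hypotheses. Agent 2's tilts are at most $1/H\le a$ in absolute value. Let agent 1 play $2a$ minus agent 2's tilt. Its tilt lies in $[a,3a]$, and the reference has log-odds $at$ at round $t$. Its expected reward is at least $1-e^{-at}$. The logistic function has derivative at most $e^{-z}$ at $z$, so the KL divergence is at most $\int_0^{3a}se^{-at}\,ds=\frac92a^2e^{-at}$. Therefore

$$
H-U_1\le\bigl(1+\tfrac92\beta a^2\bigr)\frac2a=\frac H8+\frac{144\beta}H\le\frac H4 .
$$

(b) Against any plan, let agent 1 play the tilt $N$ in round $0$ and zero afterwards. As $N\to\infty$, each belief it publishes concentrates on its favourite. By dominated convergence its payoff tends to $H-\beta\log2>\frac34H$. ∎

**Proof of Proposition 3.3.** Fix $v,t,y$. Let agent $v$ switch to the plan consisting of its realised tilts, with $a\mathbf 1_y$ added in round $t$, where $|a|\le1$. Let $q'$ be the path on which the others keep their realised tilts, and $q''$ the path on which they react. By Lemma A.1,

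$$
\|q'_{u,t+1+k}-q_{u,t+1+k}\|_1\le C|a|\,q_{u,t+1+k}(y)\le C|a|L_kx_t(y).
$$

Let $D_k=\sum_{j=0}^k\max_u\operatorname{osc}(g''_{u,t+j}-g'_{u,t+j})$. It bounds the oscillation of $f''-f'$ up to time $t+1+k$. We have $D_0=0$ and

$$
D_{k+1}\le D_k+\sigma\bigl(D_k+C|a|L_kx_t(y)\bigr).
$$

Since $\sigma\le1/(8H)$, this gives $D_k\le C\sigma|a|\,kL_kx_t(y)$.

Agent $v$ uses the same tilts on both paths. By (7), its payoffs on them in round $t+k$ differ by at most $C\beta_v(1/\beta+\|g\|^2)D_k$. Sum over $k$ using (5), and recall that $q''$ is not profitable. Dividing by $|a|$ and letting $a\to0$ from both sides, (8) yields

$$
\bigl|\Gamma_{v,t}(g)(y)-[g_{v,t}]_{x_t}(y)\bigr|\le C\sigma H^2\bigl(1/\beta+\|g\|^2\bigr).
$$

Together with (10) and $\sigma H\le c$, this gives $\|g\|\le CH/\beta$ as before. Adding (11) completes the proof. ∎

### A.3 Section 4: fixed challenger

**Proof of Theorem 4.1.** Since $\pi^\top A=\pi^\top$,

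$$
p_{t+1}\propto p_t\exp\Bigl(\sum_v\pi_vg_{v,t}\Bigr). \tag{15}
$$

By (4), the exponent differs from $\bar r$ by at most $CH^3/\beta^2$ in oscillation. Sum over the rounds, and use $\operatorname{osc}(f_{v,t}-\log p_t)\le2H\|g\|\le CH^2/\beta$. The last claim holds because $(A^k)_{vv}\to\pi_v$. ∎

**Proof of Theorem 4.3.** Fix $y\ne y^*$, and put $d_v=(r_v(y)-r_v(y^*))/\beta_v$, so that $|d_v|\le\theta^2$.

*Step 1: the limiting system.* For a bounded real array $z=(z_{v,t})$ indexed by agents and $t\in\mathbb Z$, define

$$
h_{v,t}=\sum_{j\ge0}\bigl[(A^j-\mathbf 1\pi^\top)z_{t-j}\bigr]_v,\qquad
I_{v,t,k}(z)=\sum_{j=1}^k\pi^\top z_{t+j}+h_{v,t+k}-h_{v,t}.
$$

The functional $I_{v,t,k}$ is linear, and $|I_{v,t,k}(z)|\le(k+4H)\|z\|_\infty$. Suppose that $z_{v,t}=g_{v,t}(y)-g_{v,t}(y^*)$, extended by zero to $t<0$. Then $I_{v,t,k}(z)$ is the change in agent $v$'s log-odds of $y$ against $y^*$ between times $t+1$ and $t+1+k$. Define

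$$
\Gamma^0_{v,t}(z)=d_v+\sum_{k\ge1}\delta_v^k(A^k)_{vv}\,e^{I_{v,t,k}(z)}\bigl(d_v-\psi(z_{v,t+k})\bigr).
$$

On the ball $\|z\|_\infty\le\theta$ we have $e^{I_{v,t,k}(z)}\le L_k$. By (5), $\Gamma^0$ is bounded there by $CH\theta^2\le\theta$, and its Lipschitz constant in the supremum norm is at most $C(H^2\theta^2+H\theta)<1$. It therefore has a unique fixed point $z^*$ in the ball. Since $\Gamma^0$ commutes with time shifts, $z^*$ does not depend on $t$. With $\lambda=\pi^\top z^*$,

$$
z^*_v=d_v+\sum_{k\ge1}\delta_v^k(A^k)_{vv}\,e^{k\lambda}\bigl(d_v-\psi(z^*_v)\bigr). \tag{16}
$$

*Step 2: $\lambda$ has the sign of $\Lambda(y,y^*)$.* Replacing $\lambda$ by zero in (16) gives the equation $z=d_v+(G_v-1)(d_v-\psi(z))$. Since $G_v\le H$, its right-hand side is a contraction of $[-\theta,\theta]$, for any $|d_v|\le\theta^2$. Let $z_v^0$ be the solution. The equation rearranges to $z-F_v(1-e^{-z})=d_v$, and $-\theta>-1/H\ge\log F_v$. So $z_v^0=\Psi_v(d_v)$. Subtracting the two equations and using (5),

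$$
|z_v^*-z_v^0|\le CH^2\theta^2|\lambda|+2H\theta\,|z^*_v-z^0_v| .
$$

For small $c$, averaging against $\pi$ gives $|\lambda-\Lambda(y,y^*)|\le\frac12|\lambda|$. The two numbers therefore have the same sign.

*Step 3: equilibrium tilts near $y^*$.* We claim that for every $\varepsilon>0$ there are $t_0$ and $\varepsilon'>0$, independent of $q_0$, such that

$$
t\ge t_0,\quad p_t(y^*)\ge1-\varepsilon'\quad\Longrightarrow\quad\max_v\bigl|g_{v,t}(y)-g_{v,t}(y^*)-z_v^*\bigr|\le\varepsilon. \tag{17}
$$

Suppose not. Then there is a sequence of base models and times $t_i\to\infty$ at which the conclusion fails and $p_{t_i}(y^*)\to1$. By Lemma A.1, for each fixed $s\in\mathbb Z$ all beliefs and references at time $t_i+s$ concentrate on $y^*$. Pass to a subsequence along which $g_{v,t_i+s}(y)-g_{v,t_i+s}(y^*)$ converges to some $\hat z_{v,s}\in[-\theta,\theta]$, for all $v$ and $s$.

Consider (9) at round $t_i+s$, recalling that $S_v=0$. At $y^*$ every bracket tends to zero. At $y$, the first bracket tends to $\beta_vd_v$ and the third to $\psi(\hat z_{v,s+k})$. The ratio at $y$ tends to $e^{I_{v,s,k}(\hat z)}$, since the series defining $h$ is dominated by $2\theta\sum_j\tau_1(A^j)$. The sums over $k$ are dominated by (5).

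Subtracting the equation $g=\Gamma(g)$ at $y^*$ from that at $y$ and passing to the limit gives $\hat z=\Gamma^0(\hat z)$. Hence $\hat z=z^*$, which is a contradiction at $s=0$.

*Step 4: conclusions.* Write $\lambda(y)$ for the number in (16).

For (a), every $\lambda(y)$ is negative. Apply (17) to all $y\ne y^*$ with $\varepsilon=\frac12\min_y|\lambda(y)|$, taking the largest $t_0$ and the smallest $\varepsilon'$. If $q_0(y^*)$ is close enough to one, then $p_{t_0}(y^*)\ge1-\varepsilon'$, because the tilts are at most $\theta$. By (15), each log-odds $\log(p_t(y)/p_t(y^*))$ then falls by at least $\varepsilon$ in the next round. This increases $p_t(y^*)$, so the argument repeats in every later round. Thus $p_t(y^*)\to1$, and by Lemma A.1 the same holds for every agent.

For (b), we have $\lambda(y)>0$. If the beliefs concentrated on $y^*$, then by (15) and (17), $\log(p_t(y)/p_t(y^*))$ would eventually rise by at least $\lambda(y)/2$ per round. This is a contradiction.

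For (c), strict concavity gives $\Psi_v(d)\le G_vd$, with equality only at $d=0$. This proves the inequality. If $n\ge2$, choose rewards in $(0,1)$ for which $\bar r$ is constant and $r_1$ takes distinct values. Then $\Lambda(y,y')<0$ for all $y\ne y'$. These strict inequalities persist in a neighbourhood, where (a) applies to every response. ∎

### A.4 Section 5: aggregated challenger

**Proof of Theorem 5.1.** Let $u_t=\sum_v\pi_vg_{v,t}$. By Theorem 3.1,

$$
\operatorname{osc}(u_t)\le CH/\beta,\qquad\operatorname{osc}(u_t-\eta\bar Pp_t)\le CH^3/\beta^2 .
$$

Also $\langle p_t,\bar Pp_t\rangle=\frac12$. By (15) and Hoeffding's lemma, for every $y$,

$$
\log\frac{p_{t+1}(y)}{p_t(y)}\ge[u_t]_{p_t}(y)-\frac{\operatorname{osc}(u_t)^2}8\ge\eta\Bigl((\bar Pp_t)(y)-\frac12\Bigr)-\frac{CH^3}{\beta^2}.
$$

The left-hand side, summed over $t<T$, is at most $\log(1/q_0(y))$. The time average $\bar p$ therefore satisfies $(\bar P\bar p)(y)\le\frac12+\varepsilon_T$ for every $y$. Hence $\langle\bar p,\bar Pq\rangle=1-\langle q,\bar P\bar p\rangle\ge\frac12-\varepsilon_T$ for every $q$. For $W=A$, (3) gives $m_v=1$. ∎

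**Proof of Proposition 5.2.** Write $\delta=\delta_v$.

(a) By the strong Markov property, $[(I-\delta A)^{-1}]_{uv}=G_v\,\mathbb E\,\delta^{N}$, where $N\ge0$ is the time at which the attention walk from $u$ first visits $v$. Averaging over the first step gives

$$
m_v=G_v\bigl(1-\mathbb E\,\delta^{T_v^W}\bigr).
$$

Taking $W=A$ shows that $1/G_v=1-\mathbb E\,\delta^{T_v^A}$, which proves the formula. As $\delta\to1$, we have $(1-\delta)G_v\to\pi_v$ and $(1-\mathbb E\,\delta^{T_v^W})/(1-\delta)\to\mathbb E\,T_v^W$.

(b) Let $\mathbf e_v$ be the $v$th unit vector. By (3),

$$
m_v-1=\sum_{k\ge0}\delta^{k+1}\,\mathbf e_v^\top(A-W)A^k\mathbf e_v .
$$

If this vanishes for all $\delta\in(0,1)$, then row $v$ of $A-W$ is orthogonal to $\mathbf e_v,A\mathbf e_v,\dots,A^{n-1}\mathbf e_v$. The determinant of these vectors is a polynomial in $A$, and it is non-zero at the permutation matrix of an $n$-cycle. It is therefore non-zero for every $v$, for almost every stochastic $A$. For such $A$, every row of $A-W$ vanishes. ∎
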